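\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\Jo}{\mathrm{Joint}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kn}[1]{\left\|#1\right\|_{\star}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{\bf The Price of a Least-Squares Head\\ in Bi-level Robust Feature Learning}
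\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bi-level robust feature learning, the features minimize a distributionally robust risk and the last layer is fitted by ordinary least squares. We determine how much width this division of labor costs when the features serve many tasks. If all tasks undergo the same covariate shift, the cost is logarithmic: for density ratios at most $B$, width $\Theta(n\log B)$ is necessary and sufficient to compete, within a constant factor, with $n$ features whose heads are trained robustly. If the shift may depend on the task, the cost is exponential. On the $d$-dimensional cube we construct tasks that $O(d^{1+\delta})$ features approximate uniformly to any prescribed accuracy, together with one test distribution, arbitrarily close to the training distribution in $\chi^2$-divergence. On this distribution, least squares over any $o(2^d)$ features is essentially no better than predicting zero. Both exponents are optimal. The same instance forces every estimator that is linear in the labels to use $\Omega(2^d)$ samples, whatever its features or kernel, while an online robust head needs $O(d^{1+\delta})$. The main difficulty is that new features can repair the defects of old ones. We show that each repair leaves a new defect, until the features nearly memorize the input space.
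\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the optimal value of the robust feature learning problem
\begin{equation}\label{eq:bi}
\begin{aligned}
\Bi(w):=&\inf_{\Phi:\cX\to\R^w}\ \sup_{Q\in\cB}\ \E_{(\tau,X)\sim Q}\big[(Y_\tau(X)-\langle\beta_\tau,\Phi(X)\rangle)^2\big]\\
&\ \text{s.t.}\quad \beta_\tau\in\argmin_{\beta\in\R^w}\E_{X\sim P}\big[(Y_\tau(X)-\langle\beta,\Phi(X)\rangle)^2\big].
\end{aligned}
\end{equation}
Here $\tau$ indexes regression tasks with responses $Y_\tau$, $P$ is the training distribution of the covariate, and $\cB$ is a set of test distributions. The feature map $\Phi$ is arbitrary apart from its width $w$. Our benchmark is the single-level problem in which the heads are also trained robustly,
\begin{equation}\label{eq:joint}
\Jo(n):=\inf_{\Phi:\cX\to\R^n,\ (\beta_\tau)}\ \sup_{Q\in\cB}\ \E_{(\tau,X)\sim Q}\big[(Y_\tau(X)-\langle\beta_\tau,\Phi(X)\rangle)^2\big].
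\end{equation}
Clearly $\Bi(n)\ge\Jo(n)$. We ask how large $w$ must be for $\Bi(w)$ to be comparable to $\Jo(n)$.

\textbf{Motivation.} Chen, Balasubramanian and Ghadimi \cite{cbg} proposed \eqref{eq:bi}, with one task and the ambiguity set of the mean semi-deviation risk, as a way to train networks under covariate shift. They gave an algorithm that finds stationary points, and in simulations it outperformed joint robust training. Their theory does not address the premise of the formulation, namely that robustness can be stored in the features so that a plain least-squares head inherits it. With one task and unrestricted features the premise holds trivially, since the response is itself a feature. It becomes a real question when a representation is reused and only the head is refitted, as in \cite{franceschi,bertinetto}. The answer limits what any algorithm for \eqref{eq:bi} can achieve.

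\textbf{Sources of error.} A least-squares head applies to $Y_\tau$ the orthogonal projection $S$ onto the span of the features. Suppose that $Y_\tau=\bar Y_\tau+\epsilon f_\tau$, where $\bar Y_\tau$ lies in a fixed $n$-dimensional space and $|f_\tau|\le1$. The residual is
\begin{equation}\label{eq:res}
Y_\tau-SY_\tau=(I-S)\bar Y_\tau+\epsilon\,(I-S)f_\tau .
\end{equation}
The first term vanishes if the features contain the right $n$ functions. The second is small on average under $P$, but the projection may concentrate it on a rare event, which the test distribution then emphasizes. Adding features that resolve this event removes the problem, but the larger projection may concentrate errors elsewhere. The issue is whether this process ends. We show that it ends quickly when the rare events are common to all tasks, and that otherwise it can continue until almost every function is a feature.

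\textbf{Related Works.} Amortila, Cao and Krishnamurthy \cite{ack} showed that least squares over a fixed class can amplify the squared misspecification error by the density ratio, and they avoided this by changing the estimator. Maran and Szepesv\'ari \cite{maran} related uniform amplification to the Lebesgue constant and proposed a method for reducing it. When the test distribution may be a point mass, misspecification is an obstacle for every method \cite{du,lsw}. Our shifts are so mild that a simple nonlinear method succeeds, which isolates the cost of the head. For fixed features, Krieg, Pozharska, Ullrich and Ullrich \cite{kpuu} proved that least squares on $4n$ points has $L^p$ error at most $O(n^{1/2-1/p})$ times the uniform misspecification, for $p\ge2$.

The closest mathematical precedent is the uniform approximation property of $L^p$ \cite{pr,fjs}. It concerns the rank needed by a bounded operator that fixes a given $n$-dimensional subspace. For $p\ne1,2,\infty$, Bourgain \cite{bourgain} showed that exponential rank suffices and polynomial rank does not, using translation-invariant spaces on the Cantor group. We borrow this setting, as well as the comparison of averaged traces that goes back to Enflo \cite{enflo}. A bound on an $L^p$ operator norm is not enough for our purpose. We need uniformly small misspecification and a single mild shift that defeats all feature maps at once. Our construction also uses local correction of Reed--Muller codes \cite{yekhanin} and an analogue of the blowing-up lemma \cite{agk}. The features it produces form a small-bias set \cite{nn}, and grouping code coordinates by a sampler is an idea from \cite{abnnr}.

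Our contributions are the following.
\begin{itemize}
\item For task-dependent shifts in the semi-deviation ambiguity set, competing with $n$ binary features can require width $2^{n^{1-o(1)}}$, while width $2^n$ always preserves uniform accuracy up to a factor of two (Theorem~\ref{thm:main}). The lower bound covers every head that is linear in the labels. It yields an exponential separation in sample complexity (Corollary~\ref{cor:samples}).
\item For shifts shared by all tasks, we prove that the premise of \eqref{eq:bi} is correct. With density ratios at most $B$ and $k$ times the width, the least-squares head loses a factor of at most $2B^{1/k}$, and the exponent $1/k$ is optimal (Theorem~\ref{thm:shared}).
\item For task-dependent shifts with density ratios at most $B$, no polynomial increase in width improves on the trivial factor $B$ by more than $O(\log^2B)$ (Theorem~\ref{thm:bounded}).
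\end{itemize}

Section~\ref{sec:prelim} describes the setting and the two constructions. Section~\ref{sec:main} states the results and proves the first two, and Section~\ref{sec:samples} treats finite samples. The third result is proved in Appendix~\ref{sec:app}.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Result & Shift & Features & Loss of least squares\\ \hline
\cite{ack} & ratio $\le B$ & fixed class & factor $\Theta(B)$\\ \hline
\cite{kpuu} & bounded $\chi^2$ & fixed, width $n$ & factor $O(\sqrt n)$\\ \hline
Theorem~\ref{thm:shared} & shared, ratio $\le B$ & learned, width $kn$ & factor $\Theta_k(B^{1/k})$\\ \hline
Theorem~\ref{thm:shared} & shared, semi-deviation & learned, width $O(n\log(1/\epsilon))$ & factor $5$, plus $\epsilon$\\ \hline
Theorem~\ref{thm:bounded} & task-dependent, ratio $\le B$ & learned, width $n^a$ & factor $\tilde\Theta_a(B)$\\ \hline
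Theorem~\ref{thm:main} & task-dependent, semi-deviation & learned, width $2^{n^{1-\delta}}$ & risk $\approx1$ instead of $\epsilon^2$\\ \hline
\end{tabular}
\caption{Worst-case loss in squared error caused by least squares. The benchmark is the squared uniform misspecification in the first two rows and $\Jo(n)$ in the others. Here $\tilde\Theta$ hides a factor $\log^2B$.}
\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}
We work under the following assumption. None of our upper bounds on $\Bi$ depends on $|\cX|$ or $|\cT|$.
\begin{assumption}\label{as:1}
The covariate space $\cX$ and the task set $\cT$ are finite, and the responses $Y_\tau:\cX\to\R$ are noiseless. In training, $\tau$ and $X\sim P$ are independent and have full support.
\end{assumption}
We identify a test distribution with its density with respect to the training law of $(\tau,X)$. Inner products and norms of functions are taken under the training law. For $\lambda\in(0,1]$, $\nu\in[2,\infty)$ and $B>1$, let
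\[
\cB_\nu(\lambda)=\{1+h-\E h:\ h\ge0,\ \|h\|_\nu\le\lambda\},\qquad \cB_\infty(B)=\{r:\ 0\le r\le B,\ \E r=1\}.
\]
The set $\cB_2(\lambda)$ is the one used in \cite{cbg}. By \cite[Chapter 6]{sdr},
\begin{equation}\label{eq:rho}
\sup_{Q\in\cB_2(\lambda)}\E_QZ=\rho(Z):=\E Z+\lambda\|(Z-\E Z)_+\|_2 .
\end{equation}
Every $Q\in\cB_\nu(\lambda)$ lies in $\cB_2(\lambda)$ and has $\chi^2$-divergence at most $\lambda^2$ from the training law. The \emph{shared} version of an ambiguity set consists of its densities that depend on $X$ only.

Algorithm~\ref{alg:peel} constructs features for shared shifts. It repeatedly solves a penalized trimmed least-squares problem, in the spirit of \cite{rousseeuw}, and passes the trimmed points to the next round. For heads $\beta=(\beta_\tau)$ we write $Z_\beta(x)=\E_\tau(Y_\tau(x)-\langle\beta_\tau,\Phi(x)\rangle)^2$.

\begin{algorithm}[ht]
\caption{Peeling}\label{alg:peel}
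\begin{algorithmic}[1]
\REQUIRE Features $\Phi:\cX\to\R^n$ and thresholds $0<t_1\le\dots\le t_k$.
\STATE Set $R_1=\cX$.
\FOR{$j=1,\dots,k$}
\STATE Choose $C_j\subseteq R_j$ and heads $\beta^j$ to minimize $\E[Z_{\beta^j}\one_{C_j}]+t_jP(R_j\setminus C_j)$.
\STATE Set $R_{j+1}=R_j\setminus C_j$.
\ENDFOR
\RETURN The partition $C_1,\dots,C_k,R_{k+1}$.
\end{algorithmic}
\end{algorithm}

The lower bound rests on a norm that measures how well a kernel can be produced by correlating a bounded function with a concentrated one. Fix $\nu\in[2,\infty)$, put $\kappa=1/(2\nu)$, and define $s\in(1,2)$ by $1/s=1/2+\kappa$. Let $V$ be a finite vector space over $\F_2$ with dual $V^*$. A \emph{random kernel} is a family $u_\omega:V^*\to\R$ indexed by a finite probability space. A \emph{factorization} of $u$ with cost $c$ consists of random vectors $F_\omega(x),G_\omega(y)$ in a Euclidean space such that, for all $\omega,x,y$,
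\begin{equation}\label{eq:fact}
u_\omega(x+y)=\mathbf E\langle F_\omega(x),G_\omega(y)\rangle,\qquad
\E_\omega|F_\omega(x)|^2\le1,\qquad
\mathbf E\big[(\E_\omega|G_\omega(y)|^2)^{s/2}\big]\le c^s .
\end{equation}
Here $\mathbf E$ averages over auxiliary randomness with finitely many outcomes, and the middle inequality must hold for every outcome. Let $\kn u$ be the infimum of the costs. For a set $A\subseteq V$, let $[A](x)$ equal $1$ if $x$ vanishes on $A$ and $0$ otherwise.

\begin{lemma}\label{lem:rules}
The quantity $\kn u$ depends only on the law of $u$ and has the following properties.
\begin{itemize}
\item[a)] It is absolutely homogeneous and subadditive. It does not increase when $u$ is composed with a fixed linear map.
\item[b)] $\kn{[A]u}\le\kn u$ for every random set $A$, however $A$ depends on $\omega$.
\item[c)] If $u$ has norm at most $c$ conditionally on each value of a random variable $\theta$, then $\kn u\le c$.
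\item[d)] $\kn{\E[u\mid\theta]}\le\kn u$ for every random variable $\theta$.
\item[e)] If $u$ and $u'$ are independent, then $\kn{uu'}\le\kn u\kn{u'}$.
\end{itemize}
\end{lemma}
\begin{proof}
In a), only subadditivity needs proof. Given factorizations $(F^i,G^i)$ with costs $c_1,c_2>0$, use $(F^i,G^i/p_i)$ with probability $p_i=c_i/(c_1+c_2)$. The $s$-th power of the cost is at most $\sum_ip_i(c_i/p_i)^s=(c_1+c_2)^s$.

For b), tensor $F_\omega(x)$ and $G_\omega(y)$ with the standard basis vectors indexed by the restrictions of $x$ and $y$ to $A_\omega$. The inner product of these unit vectors is $[A_\omega](x+y)$.

For c), let $\mathcal E$ be a level set of $\theta$ with probability $p$, and let $(F,G)$ be a factorization of cost $c'$ conditionally on $\mathcal E$. Then $(p^{-1/2}\one_{\mathcal E}F,\ p^{1/2}\one_{\mathcal E}G)$ factorizes $\one_{\mathcal E}u$ with cost $pc'$. Sum over the level sets using a).

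For d), take $F_\theta=\bigoplus_\omega\sqrt{\Pr(\omega\mid\theta)}\,F_\omega$, and define $G_\theta$ in the same way. This is a factorization indexed by the values of $\theta$, with the same cost. Conversely, any such factorization can be viewed as indexed by $\omega$. The choice $\theta=u$ shows that only the law of $u$ matters.

For e), take the tensor product of two factorizations with independent auxiliary randomness.
\end{proof}

For jointly distributed random sets $A,A'\subseteq V$, define
\[
\Delta(A,A')=\kn{[A](1-[A'])}.
\]
This is the price of the inference ``$x$ vanishes on $A$, hence on $A'$''. It is zero if $A'\subseteq\spn A$.

\begin{lemma}\label{lem:delta}
For any random sets,
\[
\Delta(A,A'')\le2\Delta(A,A')+\Delta(A',A''),\qquad \Delta\Big(A,\bigcup_iA_i\Big)\le\sum_i\Delta(A,A_i).
\]
If $A_1,\dots,A_\ell$ are i.i.d.\ and $A'$ is deterministic, then $\Delta(\bigcup_iA_i,A')\le\Delta(A_1,A')^\ell$.
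\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rules} to the identities
\begin{gather*}
[A](1-[A''])=[A](1-[A'])(1-[A''])+[A][A'](1-[A'']),\\
1-\Big[\bigcup_iA_i\Big]=\sum_i\Big[\bigcup_{j<i}A_j\Big](1-[A_i]),\qquad
\Big[\bigcup_iA_i\Big](1-[A'])=\prod_i[A_i](1-[A']).\qedhere
\end{gather*}
\end{proof}

We also need a standard property of Reed--Muller codes.
\begin{lemma}\label{lem:rm}
Let $q\ge2$ be a power of two, let $a\ge1$ be an integer, and suppose that $\dim V\le(q/2a)^a$. There is a map $v:\F_q^a\to V$ whose image spans $V$ and whose values sum to zero on every affine line.
\end{lemma}
\begin{proof}
The line conditions form a linear system with coefficients in $\F_2$, so its solution space has the same dimension over $\F_2$ and over $\F_q$. Every polynomial of degree at most $q-2$ is a solution, because $\sum_{t\in\F_q}t^j=0$ for $0\le j\le q-2$. The dimension is therefore at least $\binom{q-2+a}{a}\ge(q/2a)^a$. Use $\dim V$ independent binary solutions as the coordinates of $v$.
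\end{proof}

Algorithm~\ref{alg:nest} generates the features of the hard instance. Write a point of $([k]^M)^T$ as $z=(z^1,\dots,z^T)$, that is, as $T$ groups of $M$ digits. For a seed $\sigma=(i_j,b_j)_{j\le T}\in([M]\times[k])^T$ and an integer $1\le t\le T$, define the block
\begin{equation}\label{eq:block}
W_\sigma=\big\{z:\ z^j_{i_j}\neq b_j\text{ for fewer than $t$ indices }j\big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Nested Subspace Sampling}\label{alg:nest}
\begin{algorithmic}[1]
\REQUIRE Dimension $d$, integers $M$ and $a$, a power of two $k$, and constants $\eta,c\in(0,1)$ and $D_*>1$.
\STATE Set $A=\F_2^d$ and $D=d$.
\WHILE{$D\ge D_*$}
\STATE Let $T$ be the least multiple of $a$ with $k^{MT}\ge(2a)^aD$. Set $q=k^{MT/a}$ and $t=\lceil\eta T\rceil$.
\STATE Fix $v:\F_q^a\to A$ as in Lemma~\ref{lem:rm}, and identify $\F_q^a$ with $([k]^M)^T$ by any bijection.
\STATE Draw a uniform seed $\sigma$. Replace $A$ by $\spn v(W_\sigma)$ and $D$ by $D^{1-c}$.
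\ENDWHILE
\RETURN A uniform element $\xi$ of $A$.
\end{algorithmic}
\end{algorithm}

The features are the parities $\chi_\xi(x)=(-1)^{\xi\cdot x}$ for all possible outputs $\xi$. Two aspects of the algorithm matter. First, the number of seeds in a round is only slightly larger than the factor by which $D$ drops, so there are few outputs. Second, a block tolerates some mismatches. This makes the price of a round polynomially small in $D$, so the prices are summable over the rounds.

\section{Main Results}\label{sec:main}
We begin with task-dependent shifts.

\begin{theorem}\label{thm:main}
Fix $\nu\in[2,\infty)$, $\lambda\in(0,1]$ and $\delta,\epsilon\in(0,1)$. There is a constant $C$ such that the following holds for every $d\ge1$, with $P$ uniform on $\cX=\F_2^d$. There exist tasks satisfying Assumption~\ref{as:1}, a set of $n\le Cd^{1+\delta}$ parities, and a distribution $Q\in\cB_\nu(\lambda)$ such that:
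\begin{itemize}
\item[a)] every $Y_\tau$ is within $\epsilon$ of one of the $n$ parities, uniformly on $\cX$;
\item[b)] every linear operator $S$ on $\R^{\cX}$ satisfies
\[
\E_Q\big[(Y_\tau(X)-(SY_\tau)(X))^2\big]\ge(1-\epsilon)\big(1-2^{-d}\tr S\big)^2 .
\]
\end{itemize}
In particular, for $\cB=\cB_\nu(\lambda)$ and every $w\le2^d$,
\[
\Jo(n)\le\epsilon^2\qquad\text{and}\qquad \Bi(w)\ge(1-\epsilon)(1-w/2^d)^2 .
\]
\end{theorem}

\noindent\textbf{Optimality.} Predicting zero has risk at most $(1+\epsilon)^2$, so $o(2^d)$ learned features are essentially useless. On the other hand, $\Bi(2^d)=0$. The number $n$ is also nearly optimal. Suppose that linear combinations of $n$ binary features approximate all tasks uniformly within $\epsilon$. Least squares on the indicators of their at most $2^n$ joint level sets averages each response over each level set. Its error is at most $2\epsilon$ everywhere, so $\Bi(2^n)\le4\epsilon^2$ for every $\cB$. Thus, for small $\epsilon$, the worst-case width needed to match $n$ binary features is $2^{n^{1-o(1)}}$.

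\noindent\textbf{Scope.} The learner may know $Q$ and all the tasks. Features can be orthonormalized without changing $S$, so ill-conditioning of the lower level plays no role. Part b) depends only on the effective degrees of freedom $\tr S$. It therefore also covers ridge regression, early-stopped gradient descent on the squared loss, and importance weighting with weights common to all tasks.

For shared shifts the conclusion is reversed.

\begin{theorem}\label{thm:shared}
Suppose that Assumption~\ref{as:1} holds, and let $n,k\ge1$ be integers.
\begin{itemize}
\item[a)] For the shared version of $\cB_\infty(B)$, we have $\Bi(kn)\le2B^{1/k}\,\Jo(n)$.
\item[b)] For the shared version of $\cB_2(\lambda)$, if $|Y_\tau|\le1$ for all $\tau$, we have $\Bi(kn)\le5\,\Jo(n)+2^{1-k/2}$.
\item[c)] For every integer $J\ge k$ and every $B\ge2^{J+1}$, there is an instance with the shared version of $\cB_\infty(B)$ in which
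\[
\Jo(n)\le1\qquad\text{and}\qquad\Bi(kn)\ge\frac1{64}\Big(\frac{J+1-k}{J}\Big)^2B^{1/J}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Width complexity.} Taking $J=k$ shows that the exponent in a) is optimal. Taking $J=2k$ shows that a constant factor requires $k=\Omega(\log B)$, which matches a).

For task-dependent shifts in $\cB_\infty(B)$, comparing the test risk with the training risk gives $\Bi(n)\le B\,\Jo(n)$. Polynomial width barely improves on this.

\begin{theorem}\label{thm:bounded}
There is an absolute constant $c>0$ with the following property. For all $B\ge8$ and all integers $a\ge2$, there are instances with $\cB=\cB_\infty(B)$ and arbitrarily large $n$ such that $\Jo(n)\le1$ and $\Bi(n^a)\ge cB/(\log B\log a)^2$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
We will show that the low-rank kernel $\E_\xi\chi_\xi(x+y)$ is close to the identity kernel in the norm $\kn\cdot$. The only source of smallness is the following lemma, which uses $s<2$.

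\begin{lemma}\label{lem:loo}
Let $M\ge2$, and let $i$ be uniform on $[M]$.
\begin{itemize}
\item[a)] If $e_1,\dots,e_M\in V^*$ are distinct, the kernel $x\mapsto\one\{x=e_i\}$ has norm at most $3M^{-\kappa}$.
\item[b)] For any fixed sets $U_1,\dots,U_M\subseteq V$, we have $\Delta(\bigcup_{l\ne i}U_l,\,U_i)\le6M^{-\kappa}$.
\end{itemize}
\end{lemma}
\begin{proof}
Mark each point of $V^*$ independently with probability $1/M$. Let $(\mathbf e_y)_{y\in V^*}$ be orthonormal, and put $c_M=(1-1/M)^{1-M}\le3$. Define
\begin{align*}
F_i(x)&=\sqrt M\,\one\{x+e_i\text{ is the only marked point among }x+e_1,\dots,x+e_M\}\,\mathbf e_{x+e_i},\\
G_i(y)&=c_M\sqrt M\,\one\{y\text{ is marked}\}\,\mathbf e_y .
\end{align*}
Then $\mathbf E\langle F_i(x),G_i(y)\rangle=\one\{x+y=e_i\}$. At most one $F_i(x)$ is nonzero, so $\E_i|F_i(x)|^2\le1$. The cost is $c_MM^{1/2-1/s}\le3M^{-\kappa}$, which proves a).

For b), draw $y_l$ uniformly from $\spn U_l$ for each $l$, and put $L_yx=(x(y_l))_{l\le M}\in\F_2^M$. Let $e_l$ be the standard basis of $\F_2^M$. If $x$ vanishes on every $U_l$ with $l\neq i$, then $L_yx=x(y_i)e_i$. This equals $e_i$ with probability $1/2$ if $x$ does not vanish on $U_i$, and with probability $0$ otherwise. Hence the kernel in b) is
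\[
2\Big[\bigcup_{l\ne i}U_l\Big](x)\ \E_y\one\{L_yx=e_i\},
\]
and the claim follows from a) and Lemma~\ref{lem:rules}.
\end{proof}

The next lemma multiplies many of these gains. It shows that vanishing on a block implies vanishing at an independent point, at an exponentially small price.

\begin{lemma}\label{lem:block}
Let $v:([k]^M)^T\to V$ be any map. Let the seed $\sigma$ and the point $z$ be uniform and independent. Then
\[
\Delta\big(v(W_\sigma),\{v(z)\}\big)\le2\binom Tt(6M^{-\kappa})^t .
\]
\end{lemma}
\begin{proof}
Obtain $\hat z$ from $z$ by overwriting the digit $z^j_{i_j}$ with $b_j$ in every group $j$. Then $\hat z$ is uniform and independent of $(i_1,\dots,i_T)$. Let $L_{j,i}\subseteq[k]^M$ consist of the strings that agree with $\hat z^j$ outside position $i$, and put
\[
L_j=\bigcup_{i}L_{j,i},\qquad L_j^-=\bigcup_{i\ne i_j}L_{j,i}.
\]
Given $\hat z$, the set $L_j$ does not depend on $i_j$. Every string in $L_j^-$ has the digit $b_j$ in position $i_j$. Also $z\in\prod_jL_j$.

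Fix $x\in V^*$ and start from $S_1=\prod_jL_j$. At step $j=1,\dots,T$, let $S_j^-$ be $S_j$ with its $j$-th factor replaced by $L_j^-$. Call $j$ a \emph{failure} if $x$ vanishes on $v(S_j^-)$ but not on $v(S_j)$. Set $S_{j+1}=S_j$ after a failure, and $S_{j+1}=S_j^-$ otherwise. If $x(v(z))\ne0$, then $x$ vanishes on none of the sets $v(S_j)$. If there are fewer than $t$ failures, then $S_{T+1}\subseteq W_\sigma$. Writing $\psi(x)$ for the indicator of at least $t$ failures, we conclude that
\[
[v(W_\sigma)]\,(1-[\{v(z)\}])=[v(W_\sigma)]\,(1-[\{v(z)\}])\,\psi .
\]
By Lemma~\ref{lem:rules}, this kernel has norm at most $2\kn\psi$.

For $J\subseteq[T]$ with $|J|=t$, let $S_{J,j}$ be the product set whose $l$-th factor is $L_l^-$ if $l<j$ and $l\notin J$, and $L_l$ otherwise. Let $S_{J,j}^-$ be the same set with its $j$-th factor replaced by $L_j^-$. These sets do not depend on $x$. Put
\[
\phi_{J,j}=[v(S_{J,j}^-)]\,\big(1-[v(S_{J,j})]\big).
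\]
We claim that $\prod_{j\in J}\phi_{J,j}$ is the indicator that $J$ is the set of the first $t$ failures. If $J$ is that set, the product is clearly one. Conversely, suppose that the product is one, and assume inductively that $S_j=S_{J,j}$, where $j\le\max J$. If $j\in J$, then $j$ is a failure because $\phi_{J,j}=1$. If $j\notin J$, then $S_j^-$ contains $S_{J,\max J}$, on whose image $x$ does not vanish, so $j$ is not a failure. This proves the claim, and therefore
\[
\psi=\sum_{|J|=t}\ \prod_{j\in J}\phi_{J,j}.
\]

Fix $J$, and condition on $\hat z$ and $(i_l)_{l\notin J}$. For $j\in J$, every other group $l\in J$ enters $\phi_{J,j}$ only through $L_l$. Thus $\phi_{J,j}$ depends on $i_j$ alone, and the $t$ kernels are conditionally independent. Each has the form in Lemma~\ref{lem:loo}b), where $U_i$ is the image under $v$ of $S_{J,j}$ with its $j$-th factor replaced by $L_{j,i}$. Parts c) and e) of Lemma~\ref{lem:rules} give $\kn{\prod_{j\in J}\phi_{J,j}}\le(6M^{-\kappa})^t$. Summing over $J$ completes the proof.
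\end{proof}

Local correction now takes us from one random point to the whole space.

\begin{lemma}\label{lem:regen}
Let $v:\F_q^a\to V$ be as in Lemma~\ref{lem:rm}. Let $A\subseteq V$ be a random set, and let $z\in\F_q^a$ be uniform and independent of $A$. With $r=\lceil(24q)^{1/\kappa}\rceil$, every integer $\ell\ge1$ satisfies
\[
\Delta(A,V)\le2r\ell\,\Delta(A,\{v(z)\})+q^a2^{-\ell}.
\]
\end{lemma}
\begin{proof}
Let $H$ be the image under $v$ of $r$ uniform points, independent of each other and of $z$. The pair $(H,v(z))$ can be generated by drawing $r+1$ independent points and singling out one of them uniformly. Conditioning on these points and using Lemma~\ref{lem:loo}b) gives $\Delta(H,\{v(z)\})\le6r^{-\kappa}\le1/(4q)$.

Fix $z_0\in\F_q^a$, and let $y\in\F_q^a$ be uniform and independent of $H$. Then $v(z_0)=\sum_{\alpha\in\F_q\setminus\{0\}}v(z_0+\alpha y)$. This also holds for $y=0$, since $q-1$ is odd. Each point $z_0+\alpha y$ in the sum is uniform, so Lemma~\ref{lem:delta} gives
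\[
\Delta(H,\{v(z_0)\})\le2(q-1)/(4q)\le1/2 .
\]
Let $H'$ be the union of $\ell$ independent copies of $H$, independent of $A$. By Lemma~\ref{lem:delta}, $\Delta(H',\{v(z_0)\})\le2^{-\ell}$. Since the image of $v$ spans $V$, we get $\Delta(H',V)\le q^a2^{-\ell}$. Also $\Delta(A,H')\le r\ell\,\Delta(A,\{v(z)\})$. The first inequality of Lemma~\ref{lem:delta} combines the two bounds.
\end{proof}

We can now analyze one round of Algorithm~\ref{alg:nest}.

\begin{lemma}\label{lem:round}
For every $\delta\in(0,1)$ there are parameters $M,a,k,\eta,c$ and constants $c'>0$ and $D_0>1$, depending only on $\delta$ and $\nu$, with the following property. If $D\ge D_0$ and $\dim V\le D$, then one round started from $(V,D)$ produces a random subspace $A\subseteq V$ that takes at most $D^{c(1+\delta)}$ values and satisfies
\[
\dim A\le D^{1-c},\qquad\Delta(A,V)\le D^{-c'}.
\]
\end{lemma}
\begin{proof}
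Put $\eta=\delta/10$. Choose, in this order, an integer $M$, a power of two $k$, and an integer $a$ such that
\[
6M^{-\kappa}\le\frac{\eta}{2e},\qquad k^\eta\ge M,\qquad \frac{M\log_2k}{a\kappa}\le\frac\eta2 .
\]
Put $c=(1-3\eta)/M$. Below, implied constants depend only on $\delta$ and $\nu$. By the choice of $T$, the number $N=k^{MT}=q^a$ is $\Theta(D)$, and Lemma~\ref{lem:rm} applies to $V$.

The number of seeds is $(Mk)^T\le k^{(1+\eta)T}=O(D^{(1+\eta)/M})$. Since $(1+\delta)(1-3\eta)\ge1+4\eta$, this is at most $D^{c(1+\delta)}$ for large $D$. Using $t-1\le\eta T$ and $2\le k^\eta$, we also have
\[
\dim A\le|W_\sigma|\le2^Tk^{t-1}k^{(M-1)T}\le Nk^{-(1-2\eta)T}=O\big(D^{1-(1-2\eta)/M}\big),
\]
which is at most $D^{1-c}$ for large $D$.

Since $\binom Tt\le(eT/t)^t\le(e/\eta)^t$, the bound in Lemma~\ref{lem:block} is at most $2\cdot2^{-\eta T}$. In Lemma~\ref{lem:regen} we have $r=O(q^{1/\kappa})=O(2^{\eta T/2})$ by the choice of $a$. Taking $\ell=2\log_2N=O(T)$ gives
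\[
\Delta(A,V)=O\big(T2^{-\eta T/2}\big)+1/N .
\]
Finally $2^T=\Theta(D^{1/(M\log_2k)})$, so $c'=\eta/(4M\log_2k)$ works for large $D$.
\end{proof}

Iterating the rounds gives the key trace identity.

\begin{lemma}\label{lem:trace}
For all $\delta\in(0,1)$ and $\gamma>0$ there is $C=C(\delta,\gamma,\nu)$ such that the following holds for every $d$. There are a random $\xi\in\F_2^d$ taking at most $Cd^{1+\delta}$ values, a random function $f:\F_2^d\to\{-1,1\}$, and a function $g:\F_2^d\to\R$ determined by $f$, such that $\E|g(y)|^s\le(2\gamma)^s$ for all $y$ and
\begin{equation}\label{eq:trace}
\E\langle Rf,g\rangle=\E\langle R\chi_\xi,\chi_\xi\rangle-2^{-d}\tr R\qquad\text{for every linear operator }R .
\end{equation}
\end{lemma}
\begin{proof}
Choose $D_*\ge D_0$ so large that $\sum_{i\ge0}D_*^{-c'(1-c)^{-i}}<\gamma$, and run Algorithm~\ref{alg:nest}. Let $\F_2^d=A_0\supseteq\dots\supseteq A_m$ be the successive subspaces, and let $d_j=d^{(1-c)^j}$ be the successive values of $D$. The number $m$ is deterministic, and $\dim A_j\le d_j$ by Lemma~\ref{lem:round}. The subspace $A_m$ takes at most $\prod_{j<m}(d_j/d_{j+1})^{1+\delta}\le d^{1+\delta}$ values and has dimension less than $D_*$. So $\xi$ takes at most $2^{D_*}d^{1+\delta}$ values.

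Condition on $A_j$, and compose with the restriction map from $A_0^*$ to $A_j^*$. Lemmas~\ref{lem:rules} and~\ref{lem:round} give
\[
\kn{[A_{j+1}]-[A_j]}=\Delta(A_{j+1},A_j)\le d_j^{-c'}.
\]
These bounds sum to less than $\gamma$, because $d_{m-1-i}\ge D_*^{(1-c)^{-i}}$. Moreover $\E[\chi_\xi\mid A_m]=[A_m]$, and $[A_0]$ is the indicator of $0$. By Lemma~\ref{lem:rules}d), the deterministic kernel
\[
u(x)=\E\chi_\xi(x)-\one\{x=0\}
\]
has a factorization $(F,G)$ with cost $\gamma$, in which the index $\omega$ is trivial.

By adding a coordinate on which $G$ vanishes, we may assume that $|F(x)|=1$ for all $x$. Let $\zeta$ be an independent standard Gaussian vector, and put
\[
f(x)=\sign\langle\zeta,F(x)\rangle,\qquad \tilde g(y)=\sqrt{\pi/2}\,\langle\zeta,G(y)\rangle,\qquad g=\E[\tilde g\mid f].
\]
Splitting $G(y)$ into components parallel and orthogonal to $F(x)$ gives the classical identity $\E_\zeta[f(x)\tilde g(y)]=\langle F(x),G(y)\rangle$. Hence
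\[
\E[f(x)g(y)]=\E[\chi_\xi(x)\chi_\xi(y)]-\one\{x=y\}.
\]
Multiplying by $2^{-d}R(y,x)$, where $R(y,x)$ is the matrix entry, and summing over $x,y$ gives \eqref{eq:trace}. Since $s\le2$, Jensen's inequality gives $\E|g(y)|^s\le(\pi/2)^{s/2}\,\mathbf E|G(y)|^s\le(2\gamma)^s$.
\end{proof}

It remains to turn \eqref{eq:trace} into tasks and a shift.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Put $\lambda'=\min\{\lambda,\epsilon/2\}$ and $\gamma^2=\epsilon^3\lambda'/8$. Take $\xi$ and $f$ from Lemma~\ref{lem:trace}, independent of each other, and let $\varsigma$ be an independent uniform sign. Define
\[
\tau=(\xi,\varsigma,f),\qquad Y_\tau=\chi_\xi+\epsilon\varsigma f,\qquad h(\tau,x)=\lambda'\big(|g(x)|/(2\gamma)\big)^{s/\nu}.
\]
There are finitely many tasks, and a) holds. Since $\|h\|_\nu\le\lambda'$, the distribution $Q$ with density $1+h-\E h$ lies in $\cB_\nu(\lambda)$. Its density is at least $1-\lambda'+h$. Because $2-s/\nu=s$, we also have $\E[g^2/h]\le4\gamma^2/\lambda'$, with the convention $0/0=0$.

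Given $S$, put $R=I-S$, $\alpha=\E\langle R\chi_\xi,\chi_\xi\rangle$ and $r=2^{-d}\tr R=1-2^{-d}\tr S$. By the Cauchy--Schwarz inequality and \eqref{eq:trace},
\[
\alpha^2\le\E(R\chi_\xi)^2,\qquad (r-\alpha)^2=(\E[g\,Rf])^2\le\frac{4\gamma^2}{\lambda'}\,\E[h\,(Rf)^2].
\]
The density of $Q$ does not depend on $\varsigma$, so the two terms in \eqref{eq:res} are orthogonal under $Q$. Therefore
\begin{align*}
\E_Q(RY_\tau)^2&\ge(1-\lambda')\,\E(R\chi_\xi)^2+\epsilon^2\,\E[h\,(Rf)^2]
\ge\Big(1-\frac\epsilon2\Big)\alpha^2+\frac2\epsilon(r-\alpha)^2\\
&\ge r^2\Big(\frac1{1-\epsilon/2}+\frac\epsilon2\Big)^{-1}\ge(1-\epsilon)r^2 .
\end{align*}
This proves b). A least-squares head on $w$ features is an orthogonal projection with trace at most $w$, which gives the bound on $\Bi(w)$. The bound on $\Jo(n)$ follows from a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}
Fix features $\Phi$ of width $n$ and reference heads $\bar\beta$, and put $Z=Z_{\bar\beta}$. If $Z\equiv0$, least squares is exact, so assume otherwise. Let $Z^\downarrow$ be the decreasing rearrangement of $Z$ on $(0,1)$. For $\theta\in(0,1]$, define
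\[
H(\theta)=\frac1\theta\int_0^\theta Z^\downarrow=\sup\{\E_QZ:\ dQ/dP\le1/\theta\}.
\]
The function $H$ is positive and non-increasing, and $\E[Z\one_R]\le\theta H(\theta)$ whenever $P(R)\le\theta$.

\begin{lemma}\label{lem:peel}
Let $K>1$, and run Algorithm~\ref{alg:peel} with $t_j=KH(K^{1-j})$. For each $j$, the heads $\beta^j$ are least-squares heads on $C_j$, we have $Z_{\beta^j}\le t_j$ on $C_j$, and $P(R_{j+1})\le K^{-j}$.
\end{lemma}
\begin{proof}
The first two claims express optimality in $\beta^j$ and in $C_j$. For the third, compare with the heads $\bar\beta$ and the set $R_j$. By induction on $j$,
\[
t_jP(R_{j+1})\le\E[Z\one_{R_j}]\le K^{1-j}H(K^{1-j})=K^{-j}t_j.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:shared}}]
In a) and b) we use copies of $\Phi$ restricted to disjoint cells, so least squares decouples across the cells. Let $\hat Z(x)$ be the resulting squared residual, averaged over tasks.

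For a), take $K=B^{1/k}$ and the features $(\one_{C_1}\Phi,\dots,\one_{C_{k-1}}\Phi,\one_{R_k}\Phi)$. Outside $R_k$, Lemma~\ref{lem:peel} gives $\hat Z\le KH(1/B)$. On $R_k$, optimality of least squares gives
\[
\E[\hat Z\one_{R_k}]\le\E[Z\one_{R_k}]\le K^{1-k}H(K^{1-k})\le(K/B)\,H(1/B).
\]
Hence $\E_Q\hat Z\le2KH(1/B)$ whenever $dQ/dP\le B$. Now take the infimum over $\Phi$ and $\bar\beta$.

For b), take $K=2$ and the features $(\one_{C_j}\Phi)_{j\le k}$. The prediction on $R_{k+1}$ is zero, so $\hat Z\le Z'+\one_{R_{k+1}}$, where $Z'=\sum_j\one_{C_j}Z_{\beta^j}$. By Lemma~\ref{lem:peel}, we have $\E Z'\le\E Z$, $Z'\le t_k$, and $P(Z'>t_j)\le2^{-j}$. Thus $Z'^\downarrow(\theta)\le t_j\le2H(\theta)$ for $\theta\in[2^{-j},2^{1-j})$ and $j\le k$, and $Z'^\downarrow(\theta)\le t_k\le2H(\theta)$ for $\theta<2^{-k}$. Hardy's inequality $\|H\|_{L^2(0,1)}\le2\|Z\|_2$ yields $\|Z'\|_2\le4\|Z\|_2$. By \eqref{eq:rho}, $\rho(Z)\ge\max\{\E Z,\lambda\|Z\|_2\}$. Therefore
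\[
\rho(\hat Z)\le\E\hat Z+\lambda\|\hat Z\|_2\le\E Z+4\lambda\|Z\|_2+2^{-k}+2^{-k/2}\le5\rho(Z)+2^{1-k/2}.
\]

For c), put $b=(B/2)^{1/J}\ge2$. Let $\cX=[n]\times\{0,\dots,J\}$, with $P(i,j)$ proportional to $b^{-j}$. Each level $[n]\times\{j\}$ has mass at least $b^{-J}/2=1/B$, so the uniform distribution on a level is an admissible shift. Let $u_{ij}=\one_{\{(i,j)\}}/\sqrt{P(i,j)}$ and $f_i=\sum_ju_{ij}$. The tasks are the $n$ functions $\sqrt Bf_i$ and all the indicators $\one_{\{(i,j)\}}$. Give them equal probabilities and multiply them by $\sqrt{|\cT|}$, so that averages over tasks become sums. With the features $f_i$ and zero heads for the indicator tasks, the loss is $1$ at every point. Hence $\Jo(n)\le1$.

Consider any features of width $kn$. Let $R$ be the orthogonal projection onto the complement of their span, and let $\mathcal L$ be their worst-case risk. Put $m=J+1-k$ and $r_{jl}=\frac1n\sum_i\langle Ru_{ij},u_{il}\rangle$. Then $\sum_jr_{jj}=\tr R/n\ge m$. Testing under $P$ gives
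\[
\mathcal L\ge B\sum_i\|Rf_i\|_2^2\ge B\sum_{j,l}r_{jl}.
\]
We are done if $\sum_{j,l}r_{jl}\ge1/2$. Otherwise $\sum_{j<l}|r_{jl}|\ge m/4$, so some $l$ satisfies $\sum_{j:j<l}|r_{jl}|\ge m/(4J)$. The residual of the task $\one_{\{(i,j)\}}$ at the point $(i,l)$ is $b^{(l-j)/2}\langle Ru_{ij},u_{il}\rangle$. Testing on level $l$ and using the Cauchy--Schwarz inequality, we obtain
\[
\mathcal L\ge\sum_{j:j<l}b^{l-j}r_{jl}^2\ge(b-1)\Big(\sum_{j:j<l}|r_{jl}|\Big)^2\ge\frac{B^{1/J}}{64}\cdot\frac{m^2}{J^2}.\qedhere
\]
\end{proof}

\section{Consequences for Sample Complexity}\label{sec:samples}
One might try to escape Theorem~\ref{thm:main} with a kernel, whose width costs nothing. The cost then reappears in the number of samples. Call an estimator \emph{linear} if it predicts $\sum_{i\le m}Y_\tau(X_i)\psi_i$, where the points $X_i$ and the functions $\psi_i$ are random but independent of the task. They may depend on each other and on $Q$. This includes least squares and ridge regression over any pretrained features or kernel.

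\begin{corollary}\label{cor:samples}
On the instance of Theorem~\ref{thm:main}, every linear estimator with $m\le2^d$ samples per task has expected $Q$-risk at least $(1-\epsilon)(1-m/2^d)^2$. In contrast, an online head on the $n$ parities, using $m$ independent samples from $P$ per task, has expected risk at most $2\epsilon^2+16\sqrt{n/m}$ under every distribution in $\cB_2(\lambda)$.
\end{corollary}
\begin{proof}
Condition on the $X_i$ and $\psi_i$. Replace the prediction at each sampled point by the observed label, which cannot increase the risk. The resulting operator has diagonal entry $1$ at the sampled points and $0$ elsewhere. Its trace lies in $[0,m]$, so Theorem~\ref{thm:main}b) gives the first claim.

For the second, let $\Phi\in\{-1,1\}^n$ list the parities. Starting from $\beta_1=0$, run the passive-aggressive update of \cite{crammer},
\[
e_t=Y_\tau(X_t)-\langle\beta_t,\Phi(X_t)\rangle,\qquad \ell_t=(|e_t|-\epsilon)_+,\qquad\beta_{t+1}=\beta_t+\frac{\ell_t}{n}\sign(e_t)\,\Phi(X_t).
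\]
Let $\beta^*$ be the standard basis vector given by Theorem~\ref{thm:main}a). If $\ell_t>0$, then $\sign(e_t)\langle\beta^*-\beta_t,\Phi(X_t)\rangle\ge\ell_t$. Hence $|\beta_{t+1}-\beta^*|^2\le|\beta_t-\beta^*|^2-\ell_t^2/n$, and so $\sum_t\ell_t^2\le n$.

Output a uniformly chosen iterate among $\beta_1,\dots,\beta_m$, and clip its predictions to $[-2,2]$. Let $e$ be its error at a fresh training point, and put $\ell=(|e|-\epsilon)_+\le4$. Then $\E\ell^2\le n/m$ and $\E\ell^4\le16n/m$. Densities in $\cB_2(\lambda)$ have $L^2$ norm at most $2$, so the test expectation of $\ell^2$ is at most $8\sqrt{n/m}$. The claim follows from $e^2\le2\epsilon^2+2\ell^2$.
\end{proof}

\section{Conclusion}
Whether robustness can be placed entirely in the features depends on whether the tasks share their covariate shift. If they do, a logarithmic increase in width lets a least-squares head compete with robust heads. If they do not, arbitrarily mild shifts can force the features to be almost as large as a lookup table, and the head must depend nonlinearly on the labels.

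Our results concern optimal values over unrestricted feature maps, and we do not claim that Algorithm~\ref{alg:peel} is computationally efficient. Two questions remain open. We do not know whether $d^{1+\delta}$ in Theorem~\ref{thm:main} can be replaced by $O(d)$. We also do not know whether, for task-dependent shifts with a fixed density ratio $B$, some width $n^{C(B)}$ achieves an absolute constant factor. Theorem~\ref{thm:bounded} shows that $C(B)$ would have to be at least $\exp(\Omega(\sqrt B/\log B))$.

\begin{thebibliography}{99}
\bibitem{agk} R.~Ahlswede, P.~G\'acs, and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34:157--177, 1976.
\bibitem{abnnr} N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. {\em IEEE Transactions on Information Theory}, 38(2):509--516, 1992.
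\bibitem{ack} P.~Amortila, T.~Cao, and A.~Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. {\em arXiv:2401.12216}, 2024.
\bibitem{bertinetto} L.~Bertinetto, J.~F. Henriques, P.~H.~S. Torr, and A.~Vedaldi. Meta-learning with differentiable closed-form solvers. In {\em International Conference on Learning Representations}, 2019.
\bibitem{bourgain} J.~Bourgain. A remark on the behaviour of $L^p$-multipliers and the range of operators acting on $L^p$-spaces. {\em Israel Journal of Mathematics}, 79:193--206, 1992.
\bibitem{cbg} X.~Chen, K.~Balasubramanian, and S.~Ghadimi. Stochastic nested compositional bi-level optimization for robust feature learning. {\em arXiv:2307.05384}, 2023.
\bibitem{crammer} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer. Online passive-aggressive algorithms. {\em Journal of Machine Learning Research}, 7:551--585, 2006.
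\bibitem{du} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In {\em International Conference on Learning Representations}, 2020.
\bibitem{enflo} P.~Enflo. A counterexample to the approximation problem in Banach spaces. {\em Acta Mathematica}, 130:309--317, 1973.
\bibitem{fjs} T.~Figiel, W.~B. Johnson, and G.~Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. {\em Studia Mathematica}, 89:79--103, 1988.
\bibitem{franceschi} L.~Franceschi, P.~Frasconi, S.~Salzo, R.~Grazzi, and M.~Pontil. Bilevel programming for hyperparameter optimization and meta-learning. In {\em International Conference on Machine Learning}, 2018.
\bibitem{kpuu} D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich. Sampling projections in the uniform norm. {\em arXiv:2401.02220}, 2024.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In {\em International Conference on Machine Learning}, 2020.
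\bibitem{maran} D.~Maran and C.~Szepesv\'ari. Beyond least squares: Uniform approximation and the hidden cost of misspecification. {\em arXiv:2612.22499}, 2026.
\bibitem{nn} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. {\em SIAM Journal on Computing}, 22(4):838--856, 1993.
\bibitem{pr} A.~Pe{\l}czy\'nski and H.~P. Rosenthal. Localization techniques in $L^p$ spaces. {\em Studia Mathematica}, 52:263--289, 1975.
\bibitem{rousseeuw} P.~J. Rousseeuw. Least median of squares regression. {\em Journal of the American Statistical Association}, 79:871--880, 1984.
\bibitem{sdr} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. {\em Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 2021.
\bibitem{yekhanin} S.~Yekhanin. Locally decodable codes. {\em Foundations and Trends in Theoretical Computer Science}, 6(3):139--255, 2012.
\end{thebibliography}

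\appendix
\section{Task-dependent shifts with bounded density ratio}\label{sec:app}
Here we prove Theorem~\ref{thm:bounded}. Put $k=\lfloor\log_2B\rfloor-1\ge2$ and $M=2^k-1$, so that $B/8\le M\le B/2$. Let $m=\lceil k\ln(4a)\rceil$, and let $d$ be a large multiple of $k^m$.

We modify the cost in \eqref{eq:fact}. Say that a factorization has \emph{sparse cost} $c$ if, for every $y$, the quantity $(\E_\omega|G_\omega(y)|^2)^{1/2}$ never exceeds $c$ and is nonzero with probability at most $1/M$. The constructions in the proof of Lemma~\ref{lem:rules} show that parts a)--d) also hold for this cost. The factorization in Lemma~\ref{lem:loo}a) has sparse cost $3\sqrt M$.

Start from $A_0=\F_2^d$. Given $A_j$ with $j<m$, identify it with a matrix space $\F_2^{k\times D}$. Draw a uniform nonzero $e\in\F_2^k$, and put $A_{j+1}=\{\xi\in A_j:e^{\mathsf T}\xi=0\}$. A functional $x\in\F_2^{k\times D}$ vanishes on $A_{j+1}$ exactly when $x=ey^{\mathsf T}$ for some $y$. With $b$ uniform in $\F_2^D$, it follows that
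\[
[A_{j+1}](x)-[A_j](x)=2\,[A_{j+1}](x)\ \E_b\one\{xb=e\}.
\]
This kernel has a factorization with sparse cost $6\sqrt M$. Let $\xi$ be uniform in $A_m$. Summing over $j$ and averaging, we find that $\E\chi_\xi(x)-\one\{x=0\}$ has a factorization $(F,G)$ with trivial index and sparse cost $6m\sqrt M$.

We have $\dim A_m=d(1-1/k)^m\le d/(4a)$. For large $d$, the variable $\xi$ therefore takes at most $M^m2^{d/(4a)}\le n:=\lfloor2^{d/(2a)}\rfloor$ values. Note that $n^a\le2^{d-1}$.

Define $f$ and $\tilde g$ as in Lemma~\ref{lem:trace}, and put $g=\E[\tilde g\mid f,G]$. Then \eqref{eq:trace} holds, $g$ vanishes wherever $G$ does, and $\E g^2\le\frac\pi2\cdot36m^2\le57m^2$. With $\xi$, $(f,G)$ and a uniform sign $\varsigma$ independent, take
\[
\tau=(\xi,\varsigma,f,G),\qquad Y_\tau=\sqrt M\chi_\xi+\varsigma f,\qquad h(\tau,x)=\frac M2\one\{G(x)\ne0\}.
\]
The parities give $\Jo(n)\le1$. Since $\E h\le1/2$, the density $1+h-\E h$ lies between $1/2+h$ and $B$, and it defines a distribution $Q\in\cB_\infty(B)$.

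For features of width $n^a$, let $R$ be the residual projection, and define $\alpha$ and $r\ge1/2$ as in the proof of Theorem~\ref{thm:main}. By \eqref{eq:trace} and the Cauchy--Schwarz inequality, $(r-\alpha)^2\le57m^2\,\E[\one\{G\ne0\}(Rf)^2]$. Hence
\[
\E_Q(RY_\tau)^2\ge\frac M2\alpha^2+\frac{M}{114m^2}(r-\alpha)^2\ge\frac{M}{114m^2}\cdot\frac{r^2}{2}\ge\frac{M}{912m^2}.
\]
Since $M\ge B/8$ and $m=O(\log B\log a)$, the theorem follows.\qed

\end{document}
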